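# The Space Complexity of Submodular Maximization with Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a monotone submodular function under a cardinality constraint $k$ when the ground set is described by a stream of insertions and at most $d$ deletions. Without deletions, one pass and $\tilde O(k)$ bits give a $(\frac12-\epsilon)$-approximation. With deletions, the known dynamic algorithms store the whole ground set, and the known one-pass streaming algorithms store at least $d$ elements. We determine how much of this memory can be saved by sketching and by further passes.

For every fixed number $p$ of passes, the space complexity is $\tilde\Theta(k^{1-1/p}d^{1/p})$. This space suffices for a $(\frac12-\epsilon)$-approximation. It is necessary for any constant approximation, even if the algorithm knows the function and has unlimited computing power. For polynomial-time algorithms the trade-off also holds for growing $p$, so that $\Theta(\log d/\log\log d)$ passes are necessary and sufficient in $\tilde O(k)$ space.

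## 1 Introduction

Many selection tasks, such as summarization and exemplar-based clustering, ask for $k$ elements of a ground set $V$ that maximize a monotone submodular function $f$. If $V$ arrives as a stream of insertions, this problem is well understood. One pass and $\tilde O(k)$ space give a $(\frac12-\epsilon)$-approximation [BMKK14], and the ratio $\frac12$ is optimal [FNSZ20].

Monemizadeh [Mon20] and Lattanzi et al. [LMN+20] showed that deletions cost little *time*. They maintain the same ratio with an amortized update time that does not depend on the number $d$ of deletions, but they keep all of $V$ in memory. Do deletions also cost little *space*? Linear sketches show that they do for geometric clustering [FS05] and graph connectivity [AGM12]. We show that for submodular maximization they do not, and we find the exact exponents. Throughout, $\tilde O$ hides polylogarithmic factors.

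**Theorem 1** *Let $p,\alpha\ge1$ and $1\le k\le d$ be integers, and consider streams with at most $d$ deletions.*

*(a) Suppose that the nonzero singleton values of $f$ lie in a known range $[1,\Gamma]$. For every $0<\epsilon<\frac12$, a polynomial-time $p$-pass algorithm computes a $(\frac12-\epsilon)$-approximation with $\tilde O(\epsilon^{-2}k^{1-1/p}d^{1/p})$ bits.*

*(b) Let $\Lambda=(12\alpha p)^3\lceil\log d\rceil$, and suppose that $d\ge2$ and $\Lambda^p\le k\le d/\Lambda^p$. There is an explicit monotone submodular function on which every $p$-pass $\frac1\alpha$-approximation algorithm needs $k^{1-1/p}d^{1/p}/\Lambda^{p+3}$ bits, regardless of its time and its number of queries.*

*(c) Let $u=\lfloor k/(5\alpha p)\rfloor$, and suppose that $2^u\ge18p$ and $d\ge10^6\alpha^2p^3k$. Every $p$-pass $\frac1\alpha$-approximation algorithm that makes at most $2^u$ queries needs*
$$\Omega\left(\frac{k}{\alpha p^2}\Big(\frac{d}{\alpha^2k}\Big)^{1/p}\right)$$
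*bits. This holds even for matroid rank functions, and even if the algorithm only estimates the optimal value.*

For constant $p$ and $\alpha$, parts (a) and (b) match up to polylogarithmic factors. The hard streams have length $O(d)$ and insert each element at most once. The case $p=1$ therefore shows that a dynamic algorithm with any constant ratio needs $\tilde\Omega(n)$ bits, where $n$ is the maximum size of $V$. Parts (a) and (c) settle the number of passes.

**Corollary 2** *Let $\log^2d\le k\le d^{0.9}$, and fix a ratio in $(0,\frac12)$. For polynomial-time algorithms with $\tilde O(k)$ space, $\Theta(\log d/\log\log d)$ passes are necessary and sufficient to reach this ratio.*

**Proof :** Part (a) gives sufficiency. If $p\le\log d/\log\log d$ and $\alpha$ is constant, then $u=\omega(\log d)$ and part (c) applies. It forces $d^{0.1/p}\le\log^{O(1)}d$. $\square$

Accepting a much worse ratio helps very little. Suppose that $p\le\log d$ and $p\log^2d\le k\le d^{1/3}$, and take $\alpha=\lfloor k/(p\log^2d)\rfloor$ in part (c). A polynomial-time algorithm with ratio about $p\log^2d/k$ still needs $\Omega((d/k^3)^{1/p})$ bits. Picking just one greedy element per pass already has ratio $\Omega(p/k)$.

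Earlier bounds in terms of $d$ concern one pass. Mirzasoleiman, Karbasi and Krause [MKK17] store $\tilde O(dk)$ elements, and Kazemi, Zadimoghaddam and Karbasi [KZK18] store $\tilde O(k+d)$. A summary that consists of stored elements plainly needs $\Omega(d)$ of them, but this argument says nothing about sketches. For example, it also applies to additive functions, which sketches handle with $\tilde O(k)$ bits.

The closest lower bound is due to Assadi and Khanna [AK18]. They prove that an $r$-round distributed protocol for maximum coverage with $m$ sets either communicates $k\cdot m^{\Omega(1/r)}$ bits or loses a factor $k^{\Omega(1/r)}$. Efficient constant-factor protocols thus need $\Omega(\log k/\log\log k)$ rounds. They transfer this to streams through the characterization of [AHLW16], which requires correctness on very long streams with multiplicities. Theorem 1 determines the exponents, applies to ordinary streams with $d$ deletions, and in part (c) raises the loss to nearly $k/p$.

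Our lower bounds have two limitations. Unlike those of [AK18], they are not claimed for coverage functions. Also, when $p$ grows, the bound that remains tight is the one with a query budget.

**Overview of Proof of Theorem 1.** The algorithm alternates sampling, greedy selection and filtering, as in [KMVV15, Mon20], with one round per pass. On its own this would give a bound in terms of $|V|$. We also use the first pass to reduce the number of candidates to $O(d/\epsilon)$ on the fly, without storing them.

The difficulty in a lower bound is that a party who deletes an element must know that it is present. This correlates the inputs of the parties. For part (b), we arrange the elements in a forest whose nodes have their children grouped into cells. At each node, the surviving cells form a Reed–Solomon codeword. We design $f$ so that this codeword determines the one valuable child in each surviving cell. The deleting party thus points at the valuable children without knowing anything about the contents of their cells. This gives a reduction from pointer jumping with independent inputs.

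For part (c), the final set consists of $p+1$ layers of geometrically decreasing sizes. Only the last layer has large rank. We cut the execution into $p+1$ segments, each of which misses one block of deletions. The missing block hides the deeper layers from the oracle queries, and the current layer hides them from the memory. Hence each pass uncovers only one layer.

### 1.1 Preliminaries

Let $U$ be a universe of $N$ elements. For $f:2^U\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$, write $\Delta_f(e|A)=f(A\cup\{e\})-f(A)$. We call $f$ *monotone* if these gains are nonnegative. We call it *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. Monotone submodular functions are closed under nonnegative combinations and under $f\mapsto\min\{1,f\}$.

Logarithms have base two. The factors hidden by $\tilde O$ are polynomial in $\log(Nd\Gamma/\epsilon)$. Our hard instances have $N=O(\alpha d)$ and $\Gamma=1$.

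### 1.2 Basic primitives

We use two standard tools. The first is $\ell_0$-sampling.

**Lemma 3** [JST11] *Let $M\ge N$, and let $y\in\mathbb Z^N$ be given by a stream of coordinate updates, with entries bounded by $M$ in absolute value. There is a sketch of $O(\log^3M)$ bits with the following output, up to total variation distance $1/M$: a uniformly random element of the support of $y$, or a report that $y=0$.*

The second consists of three textbook inequalities on mutual information $I$ and relative entropy $D$. They are superadditivity, Pinsker's inequality, and the Donsker–Varadhan inequality for the function $u\cdot\mathbf 1_E$.

**Lemma 4** *(i) If $X_1,\dots,X_m$ are independent and $M$ takes at most $2^s$ values, then $\sum_jI(X_j;M)\le s$.*

*(ii) The total variation distance between $P$ and $Q$ is at most $\sqrt{D(P\|Q)}$.*

*(iii) For every event $E$ and every $u>0$, we have $u\,P(E)\le D(P\|Q)+\log(1+2^uQ(E))$.*

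**Dynamic streaming model.** The stream starts from the empty set. Each update inserts an absent element or deletes a present one, and there are at most $d$ deletions. Let $V$ be the final set and $OPT=\max\{f(S):S\subseteq V,\ |S|\le k\}$.

A $p$-pass algorithm with space $s$ knows $U$, $k$ and $d$, reads the stream $p$ times, and keeps $s$ bits between updates. It may query $f$ on any subset of $U$. It is a $\rho$-approximation if, with probability at least $2/3$, it outputs $S\subseteq V$ with $|S|\le k$ and $f(S)\ge\rho\cdot OPT$. Our lower bounds do not charge for random bits, for the position in the stream, or for scratch space used within an update.

**Oblivious adversarial model.** The function and the stream are fixed before the algorithm draws its random bits.

### 1.3 Related work

Chen and Peng [CP22] showed that dynamic algorithms need polynomial update time to beat the ratio $\frac12$. Multi-pass algorithms that combine filtering with $\ell_0$-sampling appear in [AK18, CMW24]. For dynamic graph streams, the pass complexity is known for minimum spanning trees [AKZ24] and approximate matchings [ABK+25].

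Several of our ingredients have earlier sources. Random selection as a defense against deletions is from [KZK18], and selection probabilities inversely proportional to gains are used in [ZTG22]. The hierarchy of special and decoy subinstances in Section 3 is in the spirit of [AK18]. Our way of keeping that function submodular adapts the truncation argument of Balcan and Harvey [BH11]. Lemma 9 is a direct-sum form of the tree pointer jumping bounds of [CCM08, GM08]. Hiding the parts of a partition from an oracle goes back to [KUW88], and was used for adaptivity in [BS18].

## 2 Streaming algorithm with $\tilde O(k^{1-1/p}d^{1/p})$ space

Set
$$\eta=\frac{\epsilon}{11},\qquad n_0=\frac{30d}{\eta},\qquad m=\Big(\frac{n_0}{k}\Big)^{1/p},\qquad t=\lceil8km\ln(100pn_0)\rceil .$$
We may assume that $OPT>0$ and $p\le\lceil\log 2d\rceil$. We run the algorithm below in parallel for every power $\gamma$ of $1+\eta$ in $[1,k\Gamma]$, and return the best result.

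The algorithm grows a set $G$. Call an element $e$ *useful* if
$$f(G)<\gamma/2,\qquad f(\{e\})\le2\gamma,\qquad \Delta_f(e|G)\ge\gamma/(2k).$$
An element that is not useful never becomes useful. Only useful elements are added to $G$, so we always have $|G|\le k$ and $f(G)\le2.5\gamma$. In each pass, the vector $y$ is represented by $t$ fresh independent sketches from Lemma 3.

---

**Sketch-and-Filter**

**Input:** A stream and a guess $\gamma$.

1. Let $G=\emptyset$ and $y=0$. Process the first pass as follows.
   - On the insertion of a useful $e$, increase $y_e$ by one. Then add $e$ to $G$ with probability $\min\{1,\ \eta\gamma/(d\,\Delta_f(e|G))\}$.
   - On the deletion of any $e$, decrease $y_e$ by one. If $e\in G$, flag $e$ but keep it in $G$.
2. **for** $j=1$ to $p$ **do**
   - If $j>1$, reset $y=0$, and in pass $j$ apply to $y$ only the updates of useful elements.
   - Draw $t$ samples from the support $R_j$ of $y$.
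   - Scan the samples, adding to $G$ each one that is useful when it is reached.

**Output:** The unflagged elements of $G$.

---

We take $M$ in Lemma 3 to be a large enough polynomial in $Nd\Gamma/\epsilon$. At a total cost of $0.01$ in probability, all samples may then be treated as exactly uniform.

**Lemma 5** *At the end of the first pass, a useful element lies in $R_1$ if and only if it lies in $V$. With probability at least $0.8$, we have $|R_1|\le n_0$, and the gains with which the flagged elements were added sum to at most $10\eta\gamma$.*

**Proof :** An element that is useful at the end of the pass was useful throughout. All its updates were therefore applied to $y$, which proves the first claim.

An insertion of a useful element either adds it with certainty, which happens at most $k$ times, or increases $f(G)$ by $\eta\gamma/d$ in conditional expectation. Since $f(G)\le2.5\gamma$, the expected number of such insertions is at most $k+2.5d/\eta$. Counting the deletions as well, $\mathbf E|R_1|\le k+2.5d/\eta+d\le3d/\eta$.

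At most $d$ insertions are later undone, and they are determined by the stream. Each contributes at most $\eta\gamma/d$ to the expected flagged gain. Two applications of Markov's inequality finish the proof. $\square$

**Lemma 6** *If $|R_1|\le n_0$, then with probability at least $0.99$ no element of $V$ is useful at the end.*

**Proof :** The set $R_{j+1}$ consists of the elements of $R_j$ that are useful after scan $j$. While more than $|R_j|/m$ elements of $R_j$ are useful, each sample is added with conditional probability at least $1/m$. At most $k$ samples are added. By the Chernoff bound,
$$\mathbf{Pr}\big[|R_{j+1}|>|R_j|/m\big]\le\mathbf{Pr}[\mathrm{Bin}(t,1/m)\le k]\le e^{-t/(8m)}\le\frac1{100p}.$$
If this event occurs for no $j<p$, then $|R_p|\le n_0/m^{p-1}=km$. The last scan then misses some element of $R_p$ with probability at most $km\,e^{-t/(km)}\le1/(100p)$. An element is never useful after it has been scanned. $\square$

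**Proof of Theorem 1(a) :** Every unflagged element of $G$ lies in $V$, so all runs return feasible sets. Consider the guess with $\gamma\le OPT<(1+\eta)\gamma$. With probability at least $0.78$, the conclusions of Lemmas 5 and 6 hold for it.

Every $e\in V$ has $f(\{e\})\le2\gamma$. If we had $f(G)<\gamma/2$ at the end, every $e\in V$ would have gain below $\gamma/(2k)$. This would give $OPT\le f(G)+\gamma/2<\gamma$, a contradiction. Hence $f(G)\ge\gamma/2$.

By submodularity, the value of the output is at least the sum of the gains with which its elements were added. This sum is at least $(\frac12-10\eta)\gamma\ge(\frac12-\epsilon)OPT$. There are $\tilde O(1/\epsilon)$ guesses, and each uses $\tilde O(t)=\tilde O(\epsilon^{-1}k^{1-1/p}d^{1/p})$ bits. $\square$

## 3 Lower bound with unlimited queries

We now prove part (b). Let $\delta=1/(6\alpha p)$ and $\lambda=\lceil\log d\rceil$, so that $\Lambda=8\lambda/\delta^3$. Fix a prime $q$ with $4\lambda/\delta^3\le q\le\Lambda$, and set
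$$W=\lfloor k/q^p\rfloor,\qquad K=Wq^p,\qquad m=\big\lfloor(d/k)^{1/p}/q\big\rfloor .$$
The hypotheses give $W,m\ge1$ and $k/2\le K\le k$.

### 3.1 The function

Since $m\le q^\lambda$, we can fix distinct polynomials $\phi_1,\dots,\phi_m$ over $\mathbb F_q$ with degree at most $\lambda$ and constant term zero. A *codeword of index $i$* is a set
$$\{(x,\phi_i(x)+c):x\in\mathbb F_q\}\subseteq\mathbb F_q^2,\qquad c\in\mathbb F_q.$$
Distinct codewords share at most $\lambda$ points. Every point lies on exactly one codeword of each index.

Take a forest of $W$ trees, with roots at level $1$ and leaves at level $p+1$. Every internal node has one child $(a,i)$ for each $a\in\mathbb F_q^2$ and $i\in[m]$. The $m$ children with the same $a$ form *cell* $a$. Every leaf holds $6\alpha$ elements, and these elements make up $U$. Let $U_v$ be the set of elements below node $v$. The number of leaves is $W(q^2m)^p\le k(qm)^p\le d$.

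We define functions $f_v:2^U\to[0,1]$ from the leaves upward. At a leaf, let $f_v(S)=\min\{1,|S\cap U_v|\}$. Now let $v$ be an internal node whose children have functions $f_{a,i}$. Let $R\subseteq[m]$ contain each index independently with probability $\delta$. For $I\subseteq[m]$, put
$$h_a(S,I)=\frac1\delta\,\mathbf E_R\min\Big\{1,\ |I\setminus R|+\sum_{i\in R}f_{a,i}(S)\Big\}.$$
Write $\kappa=(1-\delta)/\delta$. Directly from the definition,
$$\max_if_{a,i}(S)\ \le\ h_a(S,\emptyset)\ \le\ \sum_if_{a,i}(S).\tag{1}$$
Conditioning on whether $i\in R$ gives
$$f_{a,i}(S)\ \le\ h_a(S,\{i\})-\kappa\ \le\ f_{a,i}(S)+\delta\sum_{j\ne i}f_{a,j}(S).\tag{2}$$
Thus, at a price of $\kappa$, all children of a cell except the $i$-th are discounted by a factor $\delta$. We refund almost all of this price when it is paid along an entire codeword.

For a set $J$ of codewords, let $I_a(J)$ be the set of indices of its members that contain $a$. Define
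$$g(S,J)=\sum_ah_a(S,I_a(J))-(\kappa-\delta)q|J|,\qquad f_v(S)=\min\Big\{1,\ \frac1q\min_{|J|\le2/\delta}g(S,J)\Big\}.$$
The value $f_v(S)$ depends only on $S\cap U_v$.

**Lemma 7** *Every $f_v$ is monotone and submodular, with $f_v(\emptyset)=0$. If $v$ is internal and $T$ is a codeword of index $i$, then the following hold.*

1. *We have $qf_v(S)\le\sum_{a,j}f_{a,j}(S)$, with equality if $|S|=1$.*
2. *If $f_{a,i}(S)=1$ for all $a\in T$, then $f_v(S)=1$.*
3. *If $S\cap U_v$ lies below the cells of $T$, then*
$$qf_v(S)\le\delta q+\sum_{a\in T}\Big(f_{a,i}(S)+\delta\sum_{j\ne i}f_{a,j}(S)\Big).$$

**Proof :** We use induction from the leaves. Call a cell *covered* if it lies on a member of $J$. Define its *excess* $\chi_a$ as $h_a(S,I_a(J))-\kappa$ if it is covered, and as $h_a(S,\emptyset)$ otherwise. By (2) and the monotonicity of $h_a$, all excesses are nonnegative.

If $|J|\le4/\delta$, the number of covered cells is at least $q|J|-\lambda\binom{|J|}2\ge(q-2\lambda/\delta)|J|$. Using $\kappa\le1/\delta$ and $q\ge4\lambda/\delta^3$, we obtain for such $J$ that
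$$g(S,J)\ \ge\ \Big(\delta q-\frac{2\lambda}{\delta^2}\Big)|J|+\sum_a\chi_a\ \ge\ \frac{\delta q}2|J|+\sum_a\chi_a.\tag{3}$$
So $f_v\ge0$, and $J=\emptyset$ shows that $f_v(\emptyset)=0$. Monotonicity is immediate.

Each $h_a$ is submodular in the pair $(S,I)$. The map $J\mapsto I_a(J)$ respects unions and intersections, because the codewords through $a$ have distinct indices. Hence $g$ is submodular in the pair $(S,J)$.

Consider two sets $S,S'$. If one of them has $f_v$-value $1$, the submodular inequality follows from monotonicity. Otherwise, let $J,J'$ be their minimizers. Then
$$qf_v(S)+qf_v(S')\ge g(S\cup S',J\cup J')+g(S\cap S',J\cap J').$$
The second term is at least $qf_v(S\cap S')$. If $|J\cup J'|\le2/\delta$, the first is at least $qf_v(S\cup S')$ by definition. Otherwise (3) shows that it is at least $q\ge qf_v(S\cup S')$. This proves submodularity.

Item 1 follows from (1) by taking $J=\emptyset$. For a singleton this choice is optimal, since every other $J$ gives at least $\delta q/2\ge1$. Item 3 follows from (2) by taking $J=\{T\}$.

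For item 2, take any $J$ with $|J|\le2/\delta$. At least $q-\lambda|J|$ cells of $T$ lie on no member of $J\setminus\{T\}$. Each of them has excess at least $1$, by (1) if $T\notin J$ and by (2) if $T\in J$. Since $\delta q/2\ge\lambda$, inequality (3) gives $g(S,J)\ge q$. $\square$

For a node $v$ at level $\ell$, put $\hat f_v=q^{p+1-\ell}f_v$. The hard function is
$$f=\sum_{\text{roots }v}\hat f_v.$$
By item 1, we have $\hat f_v(S)\le|S\cap U_v|$, and every singleton has $f$-value $1$.

### 3.2 The stream

Every internal node $v$ independently receives a uniformly random codeword $T_v$. Every leaf independently receives a uniformly random *label*, which is one of its $6\alpha$ elements. The stream has phases $p+1,p,\dots,1$, in this order.

- Phase $p+1$ inserts the label of every leaf.
- Phase $\ell\le p$ deletes, for every node $v$ at level $\ell$, all present elements below the cells of $v$ outside $T_v$.

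Each phase follows a fixed order of $U$. There are at most $d$ insertions, and so at most $d$ deletions.

Call the roots *special*. If $v$ is special and $T_v$ has index $i$, call its $q$ children $(a,i)$ with $a\in T_v$ special as well. There are $K$ special leaves. Their labels form a set $O\subseteq V$.

**Lemma 8** *We have $OPT\ge K$. Every $S\subseteq V$ with $|S|\le k$ and $f(S)\ge OPT/\alpha$ satisfies $|S\cap O|\ge K/(2\alpha)$.*

**Proof :** By item 2 of Lemma 7 and induction, $f_v(O)=1$ for every special $v$. Thus $f(O)=K$.

Item 3 applies to $S$ at every internal node $v$, with $T=T_v$. For a special node at level $\ell$ it gives
$$\hat f_v(S)\le\delta q^{p+1-\ell}+\sum_{\text{special children }c}\hat f_c(S)+\delta\sum_{\text{other children }c}|S\cap U_c|.$$
Expand this from the roots. The first terms contribute $\delta K$ per level, and each element of $S$ appears in at most one of the last sums. Therefore
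$$f(S)\le\delta pK+\delta k+|S\cap O|\le\frac{K}{2\alpha}+|S\cap O|.\qquad\square$$

### 3.3 The reduction

Consider the following game on $W$ complete $m$-ary trees with levels $1,\dots,p+1$. Each internal node holds a pointer to a child, and each leaf holds one of $6\alpha$ labels. All these values are independent and uniform. Player $\ell$ knows the values at level $\ell$.

The players write on a blackboard for $p$ rounds, each in the order $p+1,p,\dots,1$. A guess for the label of every leaf is then computed from the blackboard. They win if the guess is right at the leaf reached by following the pointers in a uniformly random tree.

**Lemma 9** *A deterministic protocol that writes $C$ bits wins with probability at most $\frac1{6\alpha}+p\sqrt{C/(Wm)}$.*

**Proof :** For $\ell\le p$, let $\Pi_\ell$ be the blackboard just before player $\ell$ writes in round $\ell$. Let $\Pi_{p+1}$ be the final blackboard. Given the blackboard, the inputs of the players are independent, and a message changes only the distribution of its writer's input.

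For a node $v$ at level $\ell$, let $\beta(v)$ be the total variation distance from uniform of its value given $\Pi_\ell$. At the roots, $\beta=0$. Player $\ell+1$ is silent between $\Pi_\ell$ and $\Pi_{\ell+1}$. So for a node $c$ at level $\ell+1$, conditioning on $\Pi_\ell$ already gives the same distance $\beta(c)$. Lemma 4(i) and (ii) yield $\mathbf E\sum_c\beta(c)^2\le C$, where the sum ranges over that level.

Let $v_1,\dots,v_{p+1}$ be the pointer path in the random tree. The node $v_\ell$ is determined by the choice of tree and the inputs of players $1,\dots,\ell-1$. Hence, given $\Pi_\ell$ and $v_\ell$, the value at $v_\ell$ has distance $\beta(v_\ell)$ from uniform. Replacing this pointer by a uniform one, we get
$$\mathbf E\,\beta(v_{\ell+1})\le\mathbf E\,\beta(v_\ell)+\mathbf E\,\frac1m\sum_{c\text{ child of }v_\ell}\beta(c).$$
For fixed inputs, the last term is an average over $Wm$ distinct nodes as the tree varies. By Cauchy–Schwarz, its expectation is at most $\sqrt{C/(Wm)}$. So $\mathbf E\,\beta(v_{p+1})\le p\sqrt{C/(Wm)}$. Given $\Pi_{p+1}$ and $v_{p+1}$, the guess is right with probability at most $1/(6\alpha)+\beta(v_{p+1})$. $\square$

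**Proof of Theorem 1(b) :** We turn an algorithm with space $s$ into a protocol. Using public randomness, choose a uniform cell $a_v$ at every internal node $v$ of the forest of Section 3.1. The *core* consists of the nodes reached from the roots through the chosen cells. It is a forest of $W$ complete $m$-ary trees, and we play the game on it.

This gives an index $i_v\in[m]$ to each internal core node and a label to each core leaf. Outside the core, draw the indices and labels publicly and uniformly. Let $T_v$ be the codeword of index $i_v$ through $a_v$.

The codewords and labels now have the distribution of Section 3.2. Conditioned on all of them, the cells $a_v$ are independent, and $a_v$ is uniform in $T_v$. The pointer path in a random tree therefore ends at a uniformly random special leaf.

Player $p+1$ knows all labels and can generate phase $p+1$. Player $\ell\le p$ knows $T_v$ for every $v$ at level $\ell$. Since $a_v\in T_v$, the subtrees in cells outside $T_v$ contain no core node. Their contents are public, so this player can generate phase $\ell$.

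The players simulate the $p$ passes by writing the memory on the blackboard after each phase, using public randomness for the algorithm. This takes $C=p(p+1)s\le2p^2s$ bits. At each leaf they guess an output element held by that leaf, if there is one. A feasible output contains only labels, so by Lemma 8 they win with probability at least $\frac23\cdot\frac1{2\alpha}=\frac1{3\alpha}$.

Lemma 9 holds for each value of the public randomness. It follows that $\frac1{6\alpha}\le p\sqrt{2p^2s/(Wm)}$, and so
$$s\ge\frac{Wm}{72\alpha^2p^4}\ge\frac{k^{1-1/p}d^{1/p}}{288\alpha^2p^4q^{p+1}}\ge\frac{k^{1-1/p}d^{1/p}}{\Lambda^{p+3}}.\qquad\square$$

## 4 Lower bound for any number of passes

We now prove part (c). Recall that $u=\lfloor k/(5\alpha p)\rfloor$, and set
$$L=\Big\lceil\frac{16ek}u\Big\rceil,\qquad m=\Big\lfloor\Big(\frac{d}{(p+1)L^2k}\Big)^{1/p}\Big\rfloor,\qquad n_i=km^{p+1-i}\quad(1\le i\le p+1).$$
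We have $L\le436\alpha p$, so the hypotheses give $m\ge1$. The choice of $L$ ensures that
$$\binom ku L^{-u}\le16^{-u}.\tag{4}$$

### 4.1 The instance

Partition the universe uniformly at random into a set $V$ of size $n_1$ and blocks $B_0,\dots,B_p$ of size $L^2n_1$ each. The stream inserts all of $U$ and then deletes $B_p,B_{p-1},\dots,B_0$. The insertions and each block follow a fixed order of $U$. There are at most $d$ deletions, and the final set is $V$.

Choose a uniformly random chain $V=Y_1\supseteq\dots\supseteq Y_{p+1}$ with $|Y_i|=n_i$. For $1\le i\le p$, independently choose a uniformly random *padding* $P_i\subseteq B_i$ of size $(L-1)(n_i-n_{i+1})$. Define the disjoint sets
$$F_i=(Y_i\setminus Y_{i+1})\cup P_i\quad(1\le i\le p),\qquad F_{p+1}=Y_{p+1}.$$

For $0\le j\le p+1$, call a set *$j$-independent* if it has at most $k$ elements, of which at most $2u$ lie in each of $F_1,\dots,F_j$. These sets form a truncated partition matroid. Let $f_j$ be its rank function, so that $f_0\ge f_1\ge\dots\ge f_{p+1}$.

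Under $f_p$, the set $Y_{p+1}$ shows that $OPT=k$. Under $f_{p+1}$, we have $OPT\le2u(p+1)<k/\alpha$. An estimate in $[OPT/\alpha,OPT]$ therefore distinguishes $f_p$ from $f_{p+1}$. A $\frac1\alpha$-approximate solution gives such an estimate with one more query.

It suffices to consider an algorithm with space $s$ that makes at most $4^u$ queries and identifies each of the two cases with probability at least $2/3$. Until the final proof, we fix its random bits.

### 4.2 The hybrid run

Concatenate the $p$ passes. For each $1\le i\le p$, cut immediately after block $B_i$ in pass $i$. This produces segments $0,\dots,p$, and the last segment includes the computation of the output. By the order of the blocks, **segment $i$ does not read $B_i$.**

In the *hybrid run*, we answer the queries of segment $i$ with $f_i$. If a segment tries to make more than $4^u$ queries, or its behavior is undefined, we end it in a fixed default state.

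For a query $S$ in segment $i$, let $b_i(S)$ be the lexicographically first largest $i$-independent subset of $S$. Define two events:

- $E_i$: some query $S$ of segment $i$ has $|b_i(S)\cap Y_{i+1}|\ge u$;
- $E'_i$: some query $S$ of segment $i$ has $|b_i(S)\cap(P_{i+1}\cup\dots\cup P_p)|\ge u$.

The event $E'_p$ is empty.

**Lemma 10** *If none of these events occurs, the runs with oracles $f_p$ and $f_{p+1}$ both coincide with the hybrid run.*

**Proof :** Let $S$ be a query of segment $i$. The set $b_i(S)$ has fewer than $2u$ elements in
$$F_{i+1}\cup\dots\cup F_{p+1}=Y_{i+1}\cup P_{i+1}\cup\dots\cup P_p.$$
It is therefore $(p+1)$-independent, and $f_i(S)=f_p(S)=f_{p+1}(S)$. The claim follows by induction over the queries. $\square$

**Lemma 11** *Each of $E_0,E'_0,\dots,E'_{p-1}$ has probability at most $4^{-u}$.*

**Proof :** Condition on the blocks, the chain, and $P_1,\dots,P_i$. This fixes the hybrid run through segment $i$, together with the sets $b_i(S)$. The later paddings are independent uniform subsets of their blocks, of density at most $1/L$. A fixed $u$-set lies in their union with probability at most $L^{-u}$. By (4) and a union bound over the queries, $\mathbf{Pr}[E'_i]\le4^u16^{-u}$.

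For $E_0$, condition on $B_1,\dots,B_p$, which fixes segment $0$. Then $Y_1$ is a uniform subset of the remaining elements, of density at most $1/L$, and the same bound applies. $\square$

The next lemma is the only place where we use the bound on the memory.

**Lemma 12** *For $1\le i\le p$, we have $\mathbf{Pr}[E_i]\le\frac{s}{um}+2^{1-u}$.*

**Proof :** We generate $P_i$ in an equivalent way. Give each element of $Y_i$ a set of $L-1$ companions from $B_i$, chosen uniformly subject to being disjoint. Let $P_i$ consist of the companions of $Y_i\setminus Y_{i+1}$.

An element and its companions form a *group*. Let $\mathcal C$ be the collection of the $n_i$ groups, each viewed as an unordered set. Let $\xi_C$ be the member of group $C$ that lies in $Y_i$. Let $\mathcal J\subseteq\mathcal C$ consist of the groups that meet $Y_{i+1}$. Put
$$Z=\big((B_j)_{j\ne i},\ F_1,\dots,F_{i-1},\ \mathcal C\big).$$

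The blocks $B_j$ with $j\neq i$ and the sets $F_1,\dots,F_{i-1}$ determine the union $Y_i\cup B_i$. Given them, the experiment is invariant under permutations of this union. Hence, given $Z$, the variables $\xi_C$ are independent and uniform in their groups. Moreover, $\mathcal J$ is a uniform subset of $\mathcal C$ of size $n_i/m$, independent of $\xi$.

Let $M$ be the memory at the start of segment $i$. The earlier segments use only the stream and the oracles $f_0,\dots,f_{i-1}$. So $M$ is a function of $(Z,\xi)$ and does not depend on $\mathcal J$. View $\mathcal J$ as a random part of a random partition of $\mathcal C$ into $m$ equal parts. Applying Lemma 4(i) to these parts gives
$$I(M;\xi_{\mathcal J}\mid Z,\mathcal J)\le s/m.\tag{5}$$

The set $F_i$ is the union of the groups outside $\mathcal J$, and segment $i$ does not read $B_i$. Thus $(M,Z,\mathcal J)$ determines the queries of segment $i$ and the sets $b_i(S)$. On the other hand, $Y_{i+1}=\{\xi_C:C\in\mathcal J\}$.

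Let $P$ be the distribution of $(M,Z,\mathcal J,\xi_{\mathcal J})$. Let $Q$ be obtained from it by redrawing $\xi_{\mathcal J}$ uniformly. Under $Q$, given $(M,Z,\mathcal J)$, a fixed $u$-set lies in $Y_{i+1}$ with probability at most $L^{-u}$. By (4) and a union bound, $Q(E_i)\le4^{-u}$.

The divergence $D(P\|Q)$ equals the left side of (5). Lemma 4(iii) now gives
$$u\,P(E_i)\le s/m+\log(1+2^{-u})\le s/m+2^{1-u}.\qquad\square$$

**Proof of Theorem 1(c) :** Average Lemmas 10–12 over the random bits of the algorithm. The runs with $f_p$ and $f_{p+1}$ differ with probability at most
$$\frac{ps}{um}+2p\,2^{-u}+(p+1)4^{-u}\le\frac{ps}{um}+3p\,2^{-u}\le\frac{ps}{um}+\frac16.$$
They must differ with probability at least $1/3$, so $s\ge um/(6p)$. Finally,
$$u\ge\frac{k}{10\alpha p},\qquad m\ge\frac12\Big(\frac{d}{10^6\alpha^2p^3k}\Big)^{1/p}.$$
Since $(10^6p^3)^{1/p}$ is bounded by an absolute constant, the claimed bound follows. $\square$

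## Broader Impact

These results are theoretical. They show that a general-purpose summarization system which supports many deletions must budget either memory or repeated access to its update log. Our algorithm never outputs a deleted element when it succeeds, but it may retain some internally, so it is not a data erasure mechanism.
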